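# The Price of Sample-Level Optimism in CVaR Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to explore under a risk-sensitive objective is to push each arm's empirical CDF down to a confidence band and evaluate the Conditional Value at Risk (CVaR) of the result. Existing analyses bound the regret of particular bands from above. In this paper, we ask how well the best band can do. We show that one band is asymptotically optimal among all bands on every instance at once, and we find its exact regret constant. It still falls short of the information-theoretic limit whenever a suboptimal arm is continuous. For rewards in $[0,1]$, risk level $\alpha$ and gaps at least $\Delta$, the worst-case factor lost lies between $1+\ln\frac1{\alpha\Delta}$ and $3+\ln\frac1{\alpha\Delta}$, and it equals the former when $\alpha\Delta$ is small enough. If the algorithm may use the most favorable of $M$ bands, the optimal factor is of order $1+\ln\frac1{\alpha\Delta}/\ln(2M)$.

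## 1 Introduction

In a CVaR bandit, an agent repeatedly chooses among $K$ reward distributions, each judged by the average of its worst $\alpha$-fraction of outcomes. Tamkin, Keramati, Dann and Brunskill [1] proposed to explore by applying optimism at the sample level. Their algorithm, CVaR-UCB, moves the lowest samples of each arm to the maximum reward and then computes the CVaR. The amount moved is set by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The resulting index responds to the shape of the distribution, and in their experiments it is far better than a count-based bonus.

The DKW band is one of many ways to do this. Any rule that reweights the sorted samples by rank and sends the leftover mass to the top gives an equally simple algorithm. One may therefore ask whether there is a best rule, and how much of the information in the shape of a distribution such a rule can use.

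We answer both questions. The competing bands need not have any coverage guarantee. We require only that they shrink with more data and give subpolynomial regret.

- **There is a best band** (Theorem 1). Bernoulli arms alone force every band to be essentially as wide as the binary KL band, and that width suffices for all arms. The resulting regret is governed by the information in a single threshold comparison.
- **Its price is one logarithm, with constant one** (Theorem 3). Relative to unrestricted algorithms, the worst-case factor is exactly $1+\ln\frac1{\alpha\Delta}$ for small $\alpha\Delta$.
- **More bands help slowly** (Theorem 4). To bring the price down to a constant, polynomially many bands in $1/(\alpha\Delta)$ are necessary and sufficient.

The three theorems hold for all $\alpha\in(0,1]$, so they include the usual expected-reward problem.

## 2 Related Work

The regret of CVaR-UCB is $O(\sum_i\ln n/(\alpha^2\Delta_i))$ [1], and Liang and Luo [2] give distribution-dependent upper bounds for a related construction. Wang et al. [3] obtain near-minimax regret with Bernstein bonuses. Baudry et al. [4] extend the classical instance-dependent lower bound [5, 6] to CVaR and attain it by Thompson sampling. Chang [7] treats more general risk measures in this way. Baudry et al. note that the asymptotic optimality of CVaR-UCB was not established. We know of no earlier lower bound for band algorithms as a class, beyond the bounds that hold for all algorithms.

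Confidence bounds obtained from a band go back to Anderson [8], and were developed for CVaR by Thomas and Learned-Miller [9]. The KL band is due to Berk and Jones [10] and Owen [11], and Snell et al. [12] use it to bound CVaR. Our contribution concerning this band is its optimality and exact regret. That such bounds can be wider than the normal approximation at a fixed confidence level is known from work on the Stringer bound [13].

Logarithmic information loss under binary quantization appears in Bhatt et al. [14] and Pensia et al. [15]. There the distributions being compared are given. Here both the quantized and the full divergence are minimized over a CVaR constraint, and we find the sharp loss in terms of the gap. Our proofs use the standard KL-UCB analysis [16], the duality of Honda and Takemura [17], and a known integral representation of relative entropy [18].

## 3 Background and Notation

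Rewards lie in $[0,1]$, and we identify distributions with their CDFs. For a fixed $\alpha\in(0,1]$, the CVaR is
$$C(F)=\max_{\nu\in[0,1]}\Big\{\nu-\tfrac1\alpha\mathbb E_F(\nu-X)^+\Big\}=1-\frac1\alpha\int_0^1\min\{F(x),\alpha\}\,dx.\tag{1}$$
The second form follows from $\mathbb E_F(\nu-X)^+=\int_0^\nu F$.

Arm $i$ has CDF $F_i$, and $\hat F_{i,T}$ is the empirical CDF of its first $T$ rewards. Let $c^*=\max_iC(F_i)$ and $\Delta_i=c^*-C(F_i)$. The horizon $n$ is known, $T_i(n)$ counts the pulls of arm $i$, and the CVaR-regret is $R_n=\sum_i\Delta_i\mathbb E[T_i(n)]$. An algorithm is *consistent* if $R_n=o(n^a)$ for every $a>0$ on every instance.

Define $\mathcal K(F,c)=\inf\{\mathrm{KL}(F,G):C(G)\ge c\}$, where $G$ ranges over distributions on $[0,1]$, and put $\mathcal K_i=\mathcal K(F_i,c^*)$. When $c^*<1$, every consistent algorithm satisfies [4, Theorem 1]
$$\liminf_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\ln n}\ge\frac1{\mathcal K_i}\qquad\text{for each suboptimal }i.\tag{2}$$
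This bound is attainable; see [4] and the remark after Lemma A.1.

A *band* is a nondecreasing map $g:[0,1]\to[0,1]$ with $g(p)\le p$. The optimistic CDF $g\circ F$ equals $g(F(x))$ for $x<1$ and equals $1$ at $x=1$.

An *$M$-band algorithm* specifies bands $g^1_{n,T},\dots,g^M_{n,T}$ for each $n$ and $T$. It pulls each arm once and then always pulls an arm of largest index. The index of arm $i$ after $T$ samples is
$$\max_{j\le M}\,C\big(g^j_{n,T}\circ\hat F_{i,T}\big).$$
We require that the bands shrink with more data:

- **(S1)** $g^j_{n,T}(p)$ is nondecreasing in $T$.
- **(S2)** For each fixed $\beta\in(0,1)$, $g^j_{n,\lfloor\beta n\rfloor}$ tends uniformly to the identity as $n\to\infty$.

CVaR-UCB is the one-band algorithm with $g_{n,T}(p)=\big(p-\sqrt{\ln(2n^2)/(2T)}\big)^+$.

## 4 Algorithm

Write $\mathrm{kl}$ for the Bernoulli relative entropy. The *KL band* of radius $s$ is
$$\ell_s(p)=\min\{q\in[0,p]:\mathrm{kl}(p,q)\le s\}.$$
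Let $B_s(F)=C(\ell_s\circ F)$. Algorithm 1 uses this index with radius $f(n)/T$, where $f(n)=\ln n+\sqrt{\ln n}$.

> **Algorithm 1: KL-Band**
>
> **Input:** risk level $\alpha$, horizon $n$.
>
> Pull each arm once. In each remaining round:
> 1. For an arm with $T$ samples, set $s=f(n)/T$.
> 2. Give its $k$th smallest sample the weight $\ell_s(k/T)-\ell_s((k-1)/T)$, and give the remaining weight to the reward $1$.
> 3. Pull an arm whose reweighted samples have the largest CVaR.

For $C(F)<c<1$, define
$$\kappa(F,c)=\min\{s:B_s(F)\ge c\}=\min_{G:\,C(G)\ge c}\ \sup_x\ \mathrm{kl}(F(x),G(x)),$$
and put $\kappa_i=\kappa(F_i,c^*)$. The two expressions agree because $\ell_s\circ F$ is the lowest CDF within binary divergence $s$ of $F$ at every point. Thus $\kappa$ is the analogue of $\mathcal K$ in which each alternative $G$ must be refuted from the bits $\mathbf 1\{X\le x\}$ at a single threshold $x$.

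**Theorem 1.** *Consider any instance with $c^*<1$ and any suboptimal arm $i$.*

*(a) KL-Band is consistent and satisfies $\lim_n\mathbb E[T_i(n)]/\ln n=1/\kappa_i$. Moreover, $\kappa_i\ge\alpha\Delta_i^2/2$.*

*(b) Every consistent one-band algorithm satisfies $\liminf_n\mathbb E[T_i(n)]/\ln n\ge1/\kappa_i$. For CVaR-UCB the lower limit is at least $2/\kappa_i$.*

The proof is in Appendix A. The coefficient of $\ln n$ in the regret of KL-Band is at most $\sum_{i:\Delta_i>0}2/(\alpha\Delta_i)$, compared with $\sum_{i:\Delta_i>0}4/(\alpha^2\Delta_i)$ in the bound for CVaR-UCB. By part (b), no band tailored to a particular instance can improve on KL-Band and remain consistent.

## 5 Comparison with Unrestricted Algorithms

We now compare Theorem 1 with (2). The two usually differ.

**Proposition 2.** *If $C(F)<c<1$, then $\mathcal K(F,c)\ge\kappa(F,c)$. The inequality is strict if $F$ takes two distinct values in $(0,\alpha]$ on $[0,1)$, and in particular if $F$ has no atoms.*

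To measure the loss, fix $\Delta\in(0,1)$ and define the *price* of a consistent algorithm as
$$\mathrm{Price}(\Delta)=\sup\ \limsup_{n\to\infty}\ \frac{R_n}{\ln n\,\sum_{i:\Delta_i>0}\Delta_i/\mathcal K_i}.$$
The supremum is over instances with $c^*<1$, at least one suboptimal arm, and all positive gaps at least $\Delta$. By (2), the price is at least $1$. From now on, let
$$D=\alpha\Delta,\qquad L=\ln(1/D).$$

**Theorem 3.** *Every consistent one-band algorithm has $\mathrm{Price}(\Delta)\ge1+L$, and KL-Band has $\mathrm{Price}(\Delta)\le3+L$. There is an absolute constant $D_0>0$ such that, whenever $\alpha\Delta\le D_0$, KL-Band has*
$$\mathrm{Price}(\Delta)=1+\ln\frac1{\alpha\Delta}.$$

The proof is in Appendix B. The constant $D_0$ that it gives is very small, and we have not optimized it.

The logarithm has a simple source. An alternative distribution has one budget of relative entropy to divide among all quantile levels. A band must allow the whole budget to be spent at each level, since a Bernoulli arm could spend it there. An arm whose lower tail matters at every scale from $\alpha\Delta$ to $1$ therefore receives the budget once per scale.

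The instances approaching $1+L$ have $c^*$ close to $1$. For fixed $\alpha<1$ this is inessential: rewards confined to $[0,\frac12]$ already force a price of $L-O(\ln L)$ (Remark B.3).

## 6 Several Bands

Thompson sampling for CVaR [4] also reweights the samples, but it draws new weights in every round. This suggests keeping several optimistic reweightings and using the most favorable one. The next theorem determines how much that helps.

**Theorem 4.** *Every consistent $M$-band algorithm satisfies*
$$\mathrm{Price}(\Delta)\ge\frac1{19}\Big(1+\frac{L}{\ln(2M)}\Big).$$
*For every $M$ there is a consistent $M$-band algorithm, whose bands depend on neither $\alpha$ nor $\Delta$, such that*
$$\mathrm{Price}(\Delta)\le50\Big(1+\frac{L}{\ln(2M)}\Big)\qquad\text{for all }\Delta\in(0,1).$$

The algorithm sorts the scales into about $\log M$ classes and keeps one band for each coarse division of the budget among the classes. For the lower bound, consistency forces every set of about $\log M$ scales to be served by some band, so one band must serve half of all the scales. The proof is in Appendix C. This is the only lower bound in the paper that uses (S1).

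## 7 Conclusion

Sample-level optimism has an optimal form, the KL band. Its regret depends on the shape of an arm through the information available at a single threshold. In the worst case this costs a factor of $\ln\frac1{\alpha\Delta}+O(1)$, and $M$ bands reduce the cost only by a factor of order $\log M$. These results concern the leading term as $n\to\infty$. Finite-horizon versions and the sharp constant for $M\ge2$ remain open.

## References

[1] A. Tamkin, R. Keramati, C. Dann, and E. Brunskill. Distributionally-aware exploration for CVaR bandits. 2019.

[2] H. Liang and Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. *ICML*, 2023.

[3] K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

[4] D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard. Optimal Thompson sampling strategies for support-aware CVaR bandits. *ICML*, 2021.

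[5] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[6] A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.

[7] J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

[8] T. W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bulletin of the International Statistical Institute*, 1969.

[9] P. Thomas and E. Learned-Miller. Concentration inequalities for conditional value at risk. *ICML*, 2019.

[10] R. Berk and D. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1979.

[11] A. Owen. Nonparametric likelihood confidence bands for a distribution function. *Journal of the American Statistical Association*, 1995.

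[12] J. Snell, T. Zollo, Z. Deng, T. Pitassi, and R. Zemel. Quantile risk control: a flexible framework for bounding the probability of high-loss predictions. *ICLR*, 2023.

[13] P. Bickel. Inference and auditing: the Stringer bound. *International Statistical Review*, 1992.

[14] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 2021.

[15] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 2024.

[16] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 2013.

[17] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

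[18] I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 2016.

[19] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

# Appendices

## A Proofs for the optimal band

We use the following standard facts.

- **DKW:** $\mathbb P(\|\hat F_T-F\|_\infty>\epsilon)\le2e^{-2T\epsilon^2}$.
- **Method of types** [19, Chapter 11]: if $Q$ has $m$ atoms and $P$ is an empirical distribution of $T$ points, then $\mathbb P(\hat Q_T=P)\ge(T+1)^{-m}e^{-T\,\mathrm{KL}(P,Q)}$. Also $\mathbb P(T\,\mathrm{KL}(\hat Q_T,Q)>u)\le(T+1)^me^{-u}$.
- **Pinsker and Bretagnolle–Huber:** if $\mathrm{kl}(p,q)\le s$, then $(p-q)^2\le\min\{s/2,\,1-e^{-s}\}$.

The integral and variational formulas for $\mathrm{kl}$ give
$$\mathrm{kl}(p,q)=\int_q^p\frac{p-u}{u(1-u)}\,du,\tag{3}$$
$$\theta p-q(e^\theta-1)\le\theta p-\ln\big(1+q(e^\theta-1)\big)\le\mathrm{kl}(p,q)\qquad(\theta\in\mathbb R).\tag{4}$$

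The function $\ell_s$ is the lower boundary of the closed convex set $\{\mathrm{kl}\le s\}$. It is therefore convex, continuous and nondecreasing, with $\ell_s(0)=0$ and $\ell_s(1)=e^{-s}$. For $p>0$, the value $\ell_s(p)$ solves $\mathrm{kl}(p,\ell_s(p))=s$, and it is continuous and strictly decreasing in $s$.

Consequently $B_s(F)$ is continuous in $s$, with $B_0(F)=C(F)$ and $B_s(F)\ge1-e^{-s}/\alpha$. So for $C(F)<c<1$ we have $0<\kappa<\infty$ and $B_\kappa(F)=c$. Since $B_\kappa(F)>B_0(F)$, the set where $F>0$ and $\ell_\kappa\circ F<\alpha$ has positive measure. Hence
$$B_s(F)<c\ \text{ for }s<\kappa,\qquad B_s(F)>c\ \text{ for }s>\kappa.\tag{5}$$

**Lemma A.1** (Sufficient optimism). *Let $I_s(H)$ be nondecreasing in $s$, nonincreasing in the CDF $H$, and upper semicontinuous in $H$ for the supremum norm. Suppose that*
$$\mathrm{KL}(H,G)\le s\quad\Longrightarrow\quad I_s(H)\ge C(G).\tag{6}$$
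*Then the algorithm with index $I_{f(n)/T}(\hat F_{i,T})$ satisfies $\limsup_n\mathbb E[T_i(n)]/\ln n\le1/s$ whenever $I_s(F_i)<c^*$.*

*Proof.* Choose $\eta>0$ with $I_s(F_i)<c^*-\eta$. Round the rewards of an optimal arm down to multiples of $\eta$. The rounded law $Q$ has finitely many atoms, say $m$, and $C(Q)\ge c^*-\eta$. Rounding cannot raise the index.

By (6) and the method of types, the probability that the optimal arm's index is below $c^*-\eta$ at some $T\le\ln^2n$ is at most $(1+\ln^2n)^{m+1}e^{-f(n)}=o(1/n)$. By (6) with $G=H$, the index is also at least the empirical CVaR. So DKW bounds the same probability for $T>\ln^2n$ by $\sum_{T>\ln^2n}2e^{-2T\alpha^2\eta^2}=o(1/n)$.

Outside these events, arm $i$ is pulled at a count $T\ge f(n)/s$ only if $I_s(\hat F_{i,T})\ge c^*-\eta$. By semicontinuity and DKW, the probabilities of these events are summable in $T$. Thus $\mathbb E[T_i(n)]\le f(n)/s+O(1)$. ∎

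*Remark.* The lemma applies to the empirical KL-UCB index $I_s(H)=\max\{C(G):\mathrm{KL}(H,G)\le s\}$. Monotonicity follows from data processing through a kernel that moves mass upward. Semicontinuity follows from weak compactness and lower semicontinuity of KL. Since $I_s(F_i)<c^*$ for $s<\mathcal K_i$, this index attains (2) on every instance with $c^*<1$.

**Lemma A.2** (Necessary optimism). *Consider a consistent $M$-band algorithm. Fix a finitely supported $Q$, a number $0\le c<C(Q)$, and $\gamma\in(0,1)$. For all large $n$, every empirical distribution $P$ of $T\le\ln^2n$ points with $T\,\mathrm{KL}(P,Q)\le\gamma\ln n$ has index at least $c$.*

*Proof.* Take two arms, one with law $Q$ and one with constant reward $c$. The second always has index at least $c$, because $g(p)\le p$.

Suppose some such $P$ has index below $c$. With probability at least $(1+\ln^2n)^{-m}n^{-\gamma}$, where $m$ counts the atoms of $Q$, the first $T$ rewards of the first arm have empirical law $P$. That arm is then pulled at most $T$ times. Hence $R_n\ge n^{1-\gamma-o(1)}$. By consistency this can happen for only finitely many $n$. ∎

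**Lemma A.3** (Forced pulls). *Consider an $M$-band algorithm and fix $c'>c^*$. Suppose that, along some sequence of horizons and with probability tending to one, arm $i$ has index at least $c'$ at every count $T\le\tau_n$. Then $\mathbb E[T_i(n)]\ge(1-o(1))\tau_n$ along that sequence.*

*Proof.* Let $u=\lfloor n/(2K)\rfloor$. By (S2) and DKW, with probability tending to one, every arm has index below $c'$ at count $u$. Some arm receives at least $n/K$ pulls, so it is selected while holding exactly $u$ samples. In that round the index of arm $i$ is below $c'$, so its count exceeds $\tau_n$. ∎

**Proof of Theorem 1.** *Upper bound.* By data processing, $\mathrm{KL}(H,G)\le s$ implies $G\ge\ell_s\circ H$. Thus $B_s$ satisfies the hypotheses of Lemma A.1, and (5) gives $\limsup_n\mathbb E[T_i(n)]/\ln n\le1/\kappa_i$. Consistency also holds when $c^*=1$, since $B_s(F_i)<c^*$ for small $s$.

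By (3), $p-\ell_s(p)\le\sqrt{2ps}$. Since $\ell_s$ is nondecreasing, $\min\{p,\alpha\}-\min\{\ell_s(p),\alpha\}\le\sqrt{2\alpha s}$ for all $p$. Integrating in (1) with $s=\kappa_i$ gives $\alpha\Delta_i\le\sqrt{2\alpha\kappa_i}$, that is, $\kappa_i\ge\alpha\Delta_i^2/2$.

*Lower bound.* Consider a consistent one-band algorithm, and fix $\gamma\in(0,1)$ and $\eta>0$. We claim that for large $n$, all $T\le\ln^2n$ and all $p\in\{0,1/T,\dots,1\}$,
$$\min\{g_{n,T}(p),\alpha\}\le\ell_{\gamma\ln n/T}(p)+2\eta.\tag{7}$$
Let $q$ be the least multiple of $\eta$ exceeding $\ell_{\gamma\ln n/T}(p)$. If $q>p$ or $q\ge\alpha-\eta$, then (7) is immediate. Otherwise $T\,\mathrm{kl}(p,q)\le\gamma\ln n$. Apply Lemma A.2 with $Q=q\delta_0+(1-q)\delta_1$ and $c=1-(q+\eta)/\alpha$. It gives $g_{n,T}(p)\le q+\eta$. Only finitely many values of $q$ occur, so the claim follows.

By (7), the index of arm $i$ at count $T$ is at least $B_{\gamma\ln n/T}(\hat F_{i,T})-2\eta/\alpha$. Fix $s>\kappa_i$ and let $\tau_n=\lfloor\gamma\ln n/s\rfloor$. By (5), we can choose $c'>c^*$ and $\eta$ so that $c'+2\eta/\alpha<B_s(F_i)$. There are two ranges of $T$.

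- For $T\le\sqrt{\ln n}$, the radius tends to infinity, so $B_{\gamma\ln n/T}\to1$ uniformly.
- For $\sqrt{\ln n}<T\le\tau_n$, the radius is at least $s$, and $B_s(\hat F_{i,T})\to B_s(F_i)$ almost surely as $T\to\infty$.

So Lemma A.3 applies. Letting $s\downarrow\kappa_i$ and $\gamma\uparrow1$ proves the general bound in (b), and with it the limit in (a).

For CVaR-UCB, Pinsker's inequality gives (7) directly with $\gamma=2$. The same argument then gives $2/\kappa_i$. ∎

## B Proofs for the price of one band

**Proof of Proposition 2.** By weak compactness and lower semicontinuity, some $G$ attains $\mathcal K=\mathcal K(F,c)$. Data processing gives $G\ge\ell_{\mathcal K}\circ F$. Hence $B_{\mathcal K}(F)\ge c$, and $\mathcal K\ge\kappa$.

Suppose $\mathcal K=\kappa$. Then $C(G)\ge B_\kappa(F)$, so (1) and right-continuity force $G=\ell_\kappa\circ F$ wherever $\ell_\kappa\circ F<\alpha$. Take $x<x'<1$ with $0<F(x)<F(x')\le\alpha$. At both points the binary divergence equals $\kappa=\mathrm{KL}(F,G)$.

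Equality in data processing at $x'$ makes $dF/dG$ constant on $[0,x']$. Thus $G(x)/F(x)=G(x')/F(x')=\beta$ for some $\beta<1$. But $p\mapsto\mathrm{kl}(p,\beta p)$ is convex, vanishes at $0$ and is positive elsewhere, so it is strictly increasing. It cannot equal $\kappa$ at both points. ∎

### B.1 Lower bound

Take levels $0=p_0<p_1<\dots<p_m\le1$ and positive parameters $q_1,\dots,q_m$. Put $d_i=p_i-p_{i-1}$ and $\lambda=(\sum_i1/q_i)^{-1}$. Split $[0,1)$ into consecutive half-open intervals of lengths $\lambda/q_i$. The associated *staircase* is the CDF equal to $p_i$ on the $i$th interval.

**Lemma B.1.** *If $F$ is this staircase and $0<A\max_iq_i<\alpha$, then*
$$\mathcal K\Big(F,\,1-\frac{A\lambda}\alpha\Big)\ge\sum_id_i\ln\frac{d_i}{eAq_i}.$$

*Proof.* If $C(G)\ge1-A\lambda/\alpha$, then $\int_0^1\min\{G,\alpha\}\le A\lambda$. At the left endpoint $x_i$ of the $i$th interval, this gives $\min\{G(x_i),\alpha\}\le Aq_i<\alpha$. So $G$ puts mass at most $Aq_i$ on $x_i$, while $F$ puts mass $d_i$ there. The atom of $F$ at $1$ contributes at least $(1-p_m)\ln(1-p_m)\ge-\sum_id_i$ to $\mathrm{KL}(F,G)$. Summing the contributions proves the bound. ∎

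**Proposition B.2.** *Every consistent one-band algorithm has $\mathrm{Price}(\Delta)\ge1+L$.*

*Proof.* Fix levels with $D<p_1<\alpha$ and $p_m=1$. Let $F$ be the staircase with $q_i=p_ie^{-s/p_i}$. Since $\mathrm{kl}(p,q)\le p\ln(p/q)$ for $q\le p$, we have $\ell_s(p_i)\le q_i$. Thus $B_s(F)\ge c$, where $c=1-m\lambda/\alpha$.

Pair $F$ with an arm of constant reward $c$. The gap is at least $(p_1-m\lambda)/\alpha$, which exceeds $\Delta$ for large $s$. We have $\kappa(F,c)\le s$, and for large $s$ Lemma B.1 with $A=m$ gives
$$\mathcal K(F,c)\ge s\sum_i\frac{d_i}{p_i}-\sum_id_i\ln\frac{em\,p_i}{d_i}.\tag{8}$$
By Theorem 1(b), the price is at least $\mathcal K/\kappa$. Letting $s\to\infty$ shows that it is at least $\sum_id_i/p_i$. This sum tends to $1+\ln(1/p_1)$ as the partition of $[p_1,1]$ is refined. Finally, let $p_1\downarrow D$. ∎

**Remark B.3.** Fix $\alpha<1$ and let $\Delta\to0$. In the same construction take $s=L^{-3}$, $p_1=3D$ and $p_i=(1+1/L)p_{i-1}$, stopping at the last level not exceeding $s$. Then $m=O(L^2)$, so $m\max_iq_i<\alpha$ eventually, and (8) gives $\mathcal K\ge s(L-O(\ln L))$.

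Now halve all rewards. The gap is still at least $\Delta$, and $\kappa$ is still at most $s$. An alternative $G$ with $G(\frac12)<\alpha$ has divergence at least $\ln(1/\alpha)>sL$. Any other alternative can be clipped at $\frac12$ without changing its CVaR or increasing its divergence. So the lower bound on $\mathcal K$ survives, and $\mathcal K/\kappa\ge L-O(\ln L)$.

### B.2 Upper bound

Throughout this subsection, $F$ and $G$ are CDFs satisfying
$$G\le F,\qquad\sup_x\mathrm{kl}(F(x),G(x))\le s,\qquad C(G)\ge c\ge C(F)+\Delta.\tag{9}$$
Put $r=\sqrt s/D$ and $w=s/D$, so that $w=r\sqrt s=Dr^2$. Define
$$\Psi_t(p,q)=\begin{cases}p/t-q,&t\ge1,\\ 1-q-(1-p)/t,&0<t<1.\end{cases}$$

**Lemma B.4.** *Under (9), $r^2\ge2$, and there is a continuous nonincreasing function $W:[0,1]\to[0,6r^2e^w]$ such that*
$$\mathcal K(F,c)\le\mathbb E_F\ln W=\int_0^{6r^2e^w}\Psi_t(p_t,q_t)\,dt.$$
*Here $p_t$ and $q_t$ are the probabilities of $\{W\ge t\}$ under $F$ and $G$. Each pair $(p_t,q_t)$ is either $(0,0)$ or of the form $(F(x),G(x))$.*

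*Proof.* Let $\nu$ attain the maximum in (1) for $G$. Put $Z=(\nu-X)^+$, $\bar p=\mathbb E_FZ=\int_0^\nu F$ and $\bar q=\mathbb E_GZ=\int_0^\nu G$. By (1), $\bar p-\bar q\ge D$. By joint convexity, $\mathrm{kl}(\bar p,\bar q)\le s$. In particular $\bar q>0$, and Pinsker's inequality gives $r^2\ge2$.

For $\theta>0$, (4) gives $\bar q(e^\theta-1-\theta)\ge D(\theta-w)$. If $w\ge1$, take $\theta=w+1$ to get $1/\bar q\le e^{w+1}/D$. If $w<1$, take $\theta=2w$ and use $e^\theta-1-\theta\le\theta^2e^\theta/2$ to get $1/\bar q\le2we^{2w}/D$. In both cases $1/\bar q\le6r^2e^w$.

Following [17], let $W=1-\mu+\mu Z/\bar q$, where $\mu\in[0,1]$ maximizes $\mathbb E_F\ln W$. Then $0\le W\le1/\bar q$, and $\mu>0$ because $\bar p>\bar q$. The first-order condition gives $\mathbb E_F[1/W]\le1$, with equality if $\mu<1$.

Define $H$ by $dH=dF/W$, placing any missing mass at $1$. Mass can be missing only if $\mu=1$, and then $W(1)=0$. So $\mathbb E_HW=1$, which means $\mathbb E_HZ=\bar q$. By (1), $C(H)\ge C(G)\ge c$. Therefore $\mathcal K(F,c)\le\mathrm{KL}(F,H)=\mathbb E_F\ln W$.

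Since $\mathbb E_GW=1$, the integral formula follows by subtracting the second of these identities from the first:
$$\mathbb E_F\ln W=\int_1^\infty\frac{p_t}t\,dt-\int_0^1\frac{1-p_t}t\,dt,\qquad\mathbb E_GW-1=\int_1^\infty q_t\,dt-\int_0^1(1-q_t)\,dt.$$
Finally, $\{W\ge t\}$ is empty or an interval $[0,x]$. ∎

**Lemma B.5.** *Under (9), $\mathcal K(F,c)\le(3+L)s$. There is an absolute $D_0>0$ such that $\mathcal K(F,c)\le(1+L)s$ whenever $D\le D_0$.*

*Proof.* Write $\mathcal K=\mathcal K(F,c)$, $\Psi_t=\Psi_t(p_t,q_t)$ and $V=\sqrt{1-e^{-s}}$. We have $D\le\|F-G\|_\infty\le V\le\min\{1,\sqrt s\}$, and
$$\Psi_t\le V\min\{1,1/t\}.\tag{10}$$

*Change of variable.* Let $t(\theta)=(e^\theta-1)/\theta$, an increasing bijection from $\mathbb R$ to $(0,\infty)$. For $\theta>0$, apply (4) to $(p_t,q_t)$ with parameter $\theta$, and to $(1-p_t,1-q_t)$ with parameter $-\theta$. This gives
$$\Psi_{t(\pm\theta)}\le\frac{s}{\theta\,t(\pm\theta)}.\tag{11}$$
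Let $h=t'/t$. The identity $t(\theta)=e^\theta t(-\theta)$ gives $h(\theta)+h(-\theta)=1$. Also $0<h(-\theta)=1/\theta-1/(e^\theta-1)<1/\theta$.

Set $\Theta=w+4+4\ln r$. Since $w\le r^2$ and $r^2\ge2$, we have $1+\Theta\le3+3r^2\le5r^2$. Hence $t(\Theta)\ge e^\Theta/(1+\Theta)\ge6r^2e^w$.

Take any $\theta_0\in(0,\Theta]$. By (11), the part of the integral in Lemma B.4 outside $[t(-\theta_0),t(\theta_0)]$ is at most
$$s\int_{\theta_0}^\Theta\frac{h(\theta)}\theta\,d\theta+s\int_{\theta_0}^\infty\frac{h(-\theta)}\theta\,d\theta\le s\ln\frac\Theta{\theta_0}+\frac s\Theta\le s\ln\frac{\Theta+2}{\theta_0}.$$
Inside that interval we use (10). The integral of $\min\{1,1/t\}$ there is at most $\ln(t(\theta_0)/t(-\theta_0))=\theta_0$. It is also at most $1+\ln t(\theta_0)\le1+\theta_0-\ln\theta_0$. With $y=6+4\ln r$, we obtain
$$\mathcal K\le V\min\{\theta_0,\ 1+\theta_0-\ln\theta_0\}+s\ln\frac{w+y}{\theta_0}.\tag{12}$$

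*The general bound.* Choose $\theta_0=s/V$, which is at most $w$. Since $V/w\le1/r$, (12) becomes
$$\mathcal K/s\le1+L+\ln(V+y/r).\tag{13}$$
The ratio $y/r$ decreases on $r\ge\sqrt2$ and is below $5.3$ there. So the last term is less than $2$.

*The exact bound.* Fix an absolute $r_0\ge\sqrt2$ with $\sqrt{1-e^{-3}}+(6+4\ln r_0)/r_0\le1$. We consider three cases.

*Case 1: $s<3$ and $r\ge r_0$.* The last term of (13) is at most $0$.

*Case 2: $s\ge3$.* Take $\theta_0=s$ in (12). Using $V\le1$ and $s\ln(1+y/w)\le Dy$, we get
$$\mathcal K-(1+L)s\le1-\ln s+D(6+2\ln s+4L).$$
Since $\ln3>1$, the right side is negative for all $s\ge3$ once $D$ is small.

*Case 3: $r<r_0$.* For small $D$ we have $w\le1$, so $W\le W_0:=6er_0^2$. Then $\ln W\le W-1-(W-1)^2/(2W_0^2)$. In the notation of the previous proof, $W-1=b(Z-\bar q)$ for some $b\ge0$. With $\sigma^2=\mathrm{Var}_F(Z)$, it follows that
$$\mathcal K\le b(\bar p-\bar q)-\frac{b^2\sigma^2}{2W_0^2}\le\frac{W_0^2(\bar p-\bar q)^2}{2\sigma^2}\le\frac{W_0^2\,s}{4\sigma^2}.$$
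It remains to bound $\sigma$ from below. By (3), $(F-G)^2\le2s\,(F(1-F)+V)$ pointwise. Also $\int_0^\nu F(1-F)=\frac12\mathbb E_F|Z-Z'|\le\sigma$, where $Z'$ is an independent copy of $Z$. Therefore
$$D^2\le\int_0^\nu(F-G)^2\le2s(\sigma+V).$$
Since $V\le r_0D$, this gives $\sigma\ge1/(4r_0^2)$ for small $D$. So $\mathcal K/s$ is bounded by an absolute constant, which is at most $1+L$ when $D$ is small enough. ∎

**Proof of Theorem 3.** The lower bound is Proposition B.2. For the upper bounds, apply Lemma B.5 to each suboptimal arm with $s=\kappa_i$, $G=\ell_s\circ F_i$ and $c=c^*$. This bounds $\mathcal K_i/\kappa_i$, and Theorem 1(a) turns it into the same bound on the price. ∎

## C Proof of Theorem 4

### C.1 Upper bound

*Dividing the budget among scales.* For $u>0$, define
$$\phi_u(p,q)=\max\Big\{0,\ \ p-e^uq,\ \ 1-q-\frac{1-p}{1-u}\Big\},$$
omitting the last entry when $u\ge1$. Put $\omega_{H,G}(u)=\sup_x\phi_u(H(x),G(x))$. This function is nonincreasing in $u$ and is at most $1$.

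If $\mathrm{KL}(H,G)<\infty$ and $\rho=dH/dG$, then
$$\omega_{H,G}(u)\le\mathbb E_G(\rho-e^u)^++\mathbf 1\{u<1\}\,\mathbb E_G\Big(1-\frac\rho{1-u}\Big)^+.$$
The right side integrates over $u>0$ to $\mathbb E_G[\rho\ln\rho-\rho+1]=\mathrm{KL}(H,G)$, as in [18]. By monotonicity,
$$\sum_{j\in\mathbb Z}2^{j-1}\omega_{H,G}(2^j)\le\mathrm{KL}(H,G).\tag{14}$$

*The bands.* Let $k=1+\lfloor\log_4M\rfloor$. Consider the $k$-periodic sequences $a=(a_j)_{j\in\mathbb Z}$ of positive integers that sum to $2k$ over a period. There are $\binom{2k-1}{k-1}\le4^{k-1}\le M$ of them. For each one, define
$$g_{s,a}(p)=\min\Big\{q\ge\ell_s(p):\ 2^{j-1}\phi_{2^j}(p,q)\le\frac{a_js}k\ \text{ for all }j\in\mathbb Z\Big\}.$$
The point $q=p$ is feasible, so $\ell_s(p)\le g_{s,a}(p)\le p$. The function $g_{s,a}$ is the supremum of $\ell_s$ and increasing affine functions. Hence it is nondecreasing, convex and continuous. It is also nonincreasing in $s$.

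Our algorithm uses these bands with $s=f(n)/T$, repeating some if necessary to have $M$ of them. Conditions (S1) and (S2) hold. Write $I_s(H)=\max_aC(g_{s,a}\circ H)$.

*Optimism.* Suppose $\mathrm{KL}(H,G)\le s$. Let $b_j$ be the sum of the terms of (14) over the residue class of $j$ modulo $k$. The integers $1+\lfloor kb_j/s\rfloor$ sum to at most $2k$ over a period, so some admissible $a$ dominates them. For this $a$ we have $G\ge g_{s,a}\circ H$, which proves (6). Lemma A.1 therefore applies. Since $I_s\le B_s$, the algorithm is consistent.

*Cost.* Suppose $\Delta_i\ge\Delta$ and $I_s(F_i)\ge c^*$. Then (9) holds with $F=F_i$, $c=c^*$ and $G=g_{s,a}\circ F_i$ for some $a$. In Lemma B.4, substitute $t=e^u$ for $t>1$ and $t=1-u$ for $t<1$. Both $1$ and $\ln(6r^2e^w)$ are at most $7r^2=7s/D^2$, so
$$\mathcal K_i\le2\int_0^{7s/D^2}\omega_{F,G}(u)\,du.$$
The interval $[0,s]$ contributes at most $s$ to the integral. By construction, each block $[2^j,2^{j+1})$ contributes at most $2a_js/k$, so any $k$ consecutive blocks contribute at most $4s$. At most $2+\log_2(7/D^2)\le5+3L$ blocks meet $[s,7s/D^2]$. Using $\ln(2M)\le3k\ln2$, we conclude that
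$$\frac{\mathcal K_i}s\le2+8\Big\lceil\frac{5+3L}k\Big\rceil\le50+\frac{24L}k\le\Lambda,\qquad\text{where }\Lambda=50\Big(1+\frac L{\ln(2M)}\Big).$$
Thus $I_s(F_i)<c^*$ for all $s<\mathcal K_i/\Lambda$. Lemma A.1 gives $\limsup_n\mathbb E[T_i(n)]/\ln n\le\Lambda/\mathcal K_i$, so the price is at most $\Lambda$. ∎

### C.2 Lower bound

Now let $k=\max\{1,\lceil\log_2M\rceil\}$, and let $N$ be the largest integer with $2^{-N-1}>D$. We will show that
$$\mathrm{Price}(\Delta)\ge\frac N{16k}.\tag{15}$$
This suffices. Indeed $L/\ln(2M)\le(N+2)/k$ and the price is at least $1$, so $1+L/\ln(2M)\le3+16\,\mathrm{Price}(\Delta)\le19\,\mathrm{Price}(\Delta)$.

In proving (15) we may assume $N\ge k$. Fix a large $s$ and put $q_i=\exp(-2^is/k)$ for $i\in[N]$. Let $\tau_n$ be the largest multiple of $2^N$ not exceeding $\ln n/(2s)$.

*Step 1: every set of $k$ scales is served by some band.* For $J\subseteq[N]$ with $|J|=k$, let $P_J$ be the staircase with levels $2^{-i}$ and parameters $q_i$, $i\in J$, arranged by increasing level. Write $\lambda_J=(\sum_{i\in J}1/q_i)^{-1}$. Let $Q_J$ put mass $q_i$ on the left endpoint of the step with level $2^{-i}$, and its remaining mass at $1$.

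On that step, the CDF of $Q_J$ is at most $kq_i$. Hence, for large $s$,
$$C(Q_J)\ge1-\frac{k^2\lambda_J}\alpha,\qquad\mathrm{KL}(P_J,Q_J)\le\sum_{i\in J}2^{-i}\ln\frac1{q_i}+\ln2=s+\ln2.$$
Moreover, $P_J$ is an empirical distribution of $\tau_n$ points. By Lemma A.2 with $\gamma=3/4$, its index is at least $1-2k^2\lambda_J/\alpha$ for large $n$. We may assume $2k^2q_1<\alpha$. Then (1) shows that some band $j$ satisfies
$$g^j_{n,\tau_n}(2^{-i})\le2k^2q_i\tag{16}$$
for every $i\in J$.

*Step 2: one band serves half of the scales.* Let $S_j$ be the set of $i\in[N]$ for which (16) holds. Every $k$-subset of $[N]$ lies in some $S_j$, and the fraction of $k$-subsets lying in a given $S_j$ is at most $(|S_j|/N)^k$. Since $M\le2^k$, some $S_j$ has at least $N/2$ elements. Pass to a subsequence of horizons along which this $j$ and the set $S=S_j$ are constant.

*Step 3: the hard instance.* Let arm 1 have the staircase law $F$ with levels $2^{-i-1}$ and parameters $q_i$, $i\in S$. With $\lambda=(\sum_{i\in S}1/q_i)^{-1}$, put
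$$c'=1-\frac{2k^2N\lambda}\alpha,\qquad c^*=1-\frac{4k^2N\lambda}\alpha.$$
Arm 2 has constant reward $c^*$. We have $F\ge2^{-N-1}>D$ on $[0,1)$, and $\lambda\to0$ as $s\to\infty$. So the gap is at least $\Delta$ for large $s$.

The jump of $F$ to level $2^{-i-1}$ has size at least $2^{-i-2}$. Lemma B.1 with $A=4k^2N$ therefore gives
$$\mathcal K(F,c^*)\ge\frac{|S|\,s}{4k}-O(1)\ge\frac{Ns}{8k}-O(1),$$
where the $O(1)$ term depends only on $N$ and $k$.

*Step 4: arm 1 is pulled about $\tau_n$ times or more.* We check that, with probability tending to one, its index is at least $c'$ at every count $T\le\tau_n$.

- For $\sqrt{\ln n}<T\le\tau_n$, the strong law gives $\hat F_{1,T}\le2F$ for all these $T$ simultaneously, with probability tending to one. By (S1) and (16), the index is then at least $c'$.
- For $T\le\sqrt{\ln n}$, apply Lemma A.2 with $Q=\xi F+(1-\xi)\delta_1$, where $\xi>0$ is small enough that $C(Q)>c'$. The lemma covers every possible sample, because $F$ has finite support and so $\mathrm{KL}(\hat F_{1,T},Q)$ is bounded.

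Lemma A.3 now gives $\mathbb E[T_1(n)]\ge(1-o(1))\ln n/(2s)$ along the subsequence. Hence
$$\mathrm{Price}(\Delta)\ge\frac{\mathcal K(F,c^*)}{2s}\ge\frac N{16k}-O(1/s).$$
Letting $s\to\infty$ proves (15). ∎
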